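# Exact conditions for the continuity of the oriented distance scalarization with variable ordering structures and for the convergence of weak minimal solutions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\mathcal K$ assign a proper cone to each point of a real normed space, and let $g_b^{\mathcal K}(y)=D(b,y+\mathcal K(y))$, where $D$ is the oriented distance. Huerga, Jiménez, Novo and Vílchez proved that these functions are continuous if $\mathcal K$ and its complement are cosmically Hausdorff continuous. Without assuming convexity, we characterize three properties: continuity for all $b$, continuity for all $b$ under every equivalent norm, and equicontinuity for $b$ in bounded sets. The known hypothesis is equivalent to the third.

For solid convex cones, the hypothesis on the complement is redundant, and the second property holds exactly when $\mathcal K$ is cosmically Hausdorff lower continuous and the dual cone map is lower continuous. This condition is strictly weaker than the known one in every infinite-dimensional space. In a Banach space, however, its validity at all points forces the known hypothesis on a dense $G_\delta$ set. For solid convex cones we also determine the ordering maps for which the upper Painlevé-Kuratowski convergence of weak minimal solutions holds for all continuous objectives and all convergent feasible sets.

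**KEYWORDS** Variable ordering structure; Oriented distance; Continuity; Equivalent norms; Slice convergence; Painlevé-Kuratowski convergence

**AMS CLASSIFICATION** 49J53, 90C29, 49K40, 46B03

## 1. Introduction

In vector optimization with a variable ordering structure (VOS), each point $y$ of the objective space $Y$ carries its own cone $\mathcal K(y)$ of dominated directions. The model goes back to Yu [1]. Its theory and applications are presented in Eichfelder's monograph [2].

Weak minimal elements for a VOS can be recognized through the sign of the functions $g_b^{\mathcal K}(y)=D(b,y+\mathcal K(y))$, see [2]. Here $D$ is the oriented distance of Hiriart-Urruty [3,4]. Changing to an equivalent norm changes these functions but not the optimization problem, so the norm is a parameter of the scalarization, as in [5].

Semicontinuity was studied in [6] for a Gerstewitz-type function with a VOS, and in [7] for the oriented distance to a compact-valued map. The closest result to ours is due to Huerga, Jiménez, Novo and Vílchez [8, Theorem 4.8]: if $\mathcal K$ and $\mathcal K^c$ are cosmically Hausdorff continuous at $y_0$, then every $g_b^{\mathcal K}$ is continuous at $y_0$. They applied it to the convergence of weak minimal solutions [8, Theorem 5.2]. Cosmic continuity comes from Luc and Penot [9], and has also been used to study well-posedness [10]. We know of no earlier necessary and sufficient condition for the continuity of $g_b^{\mathcal K}$.

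For the ordinary distance, the corresponding questions belong to the theory of Wijsman convergence [11]. Beer [12] showed that closed convex sets converge in this sense for every equivalent norm exactly when they converge in the slice sense. Borwein and Vanderwerff [13] showed that, in a Banach space, one norm suffices exactly when its dual norm is weak* Kadec. The oriented distance also involves the complement of the cone, which is usually not convex, and the answers are different.

Our main result, Theorem 4.2, treats arbitrary proper cones. It characterizes continuity for the given norm, continuity for all equivalent norms, and equicontinuity. The second characterization is the weakest sufficient condition that is invariant under renorming, as the hypothesis of [8] is. For solid convex cones it becomes (Theorem 5.4)

$$\mathcal K\text{ is cosmically Hausdorff lower continuous and }\mathcal K^+\text{ is lower continuous.}$$

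Thus the assumption on the complement disappears, and the uniform upper condition of [8] becomes a pointwise condition on the dual cones. The uniform lower condition is necessary: it already follows from the upper semicontinuity of one function in one suitable norm.

Section 2 fixes the notation and the tools. Section 3 deals with the oriented distance to a set-valued map, and Section 4 contains the main theorem. Section 5 is devoted to convex cones and shows that the conditions obtained are distinct in every infinite-dimensional space. Section 6 gives the application to weak minimal solutions.

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real normed spaces. We write $\mathbb B$ for the closed unit ball of $Y$ and $B(y,r)$ for an open ball. The closed unit ball and the unit sphere of $Y^*$ are $\mathbb B^*$ and $\mathbb S^*$. Unless otherwise stated, $Y^*$ carries the norm topology. A set is *solid* if its interior is nonempty. We put $\operatorname{gap}(C,A)=\inf\{\|c-a\|:c\in C,\ a\in A\}$.

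For $\emptyset\ne A\ne Y$, the oriented distance is $D(z,A)=d(z,A)-d(z,A^c)$. It is $1$-Lipschitz in $z$ and negative exactly on $\operatorname{int}A$ (see [3,4]). Moreover, $D(z,y+A)=D(z-y,A)$ and

$$D(z,A^c)=-D(z,A),\qquad d(z,A)=\max\{D(z,A),0\},\qquad d(z,A^c)=\max\{-D(z,A),0\}.\tag{1}$$

A *cone* is a nonempty set $K$ with $tK\subset K$ for all $t\ge0$. It is *proper* if $\{0\}\neq K\ne Y$. Its dual cone is $K^+=\{u^*\in Y^*:u^*\ge0\text{ on }K\}$.

To treat cones and their complements together, we call $A$ *conic* if $\emptyset\ne A\ne Y$ and $tA=A$ for all $t>0$. Then $A^c$ is conic, $0\in\operatorname{cl}A$, and $D(\cdot,A)$ is positively homogeneous. For conic sets $A,A'$ let

$$\rho(A,A')=\sup_{a\in A\cap\mathbb B}d(a,A')\le 1 .$$

This is the least constant such that

$$d(a,A')\le\rho(A,A')\|a\|\quad\text{for all }a\in A.\tag{2}$$

An *ordering map* is a map $\mathcal K:Y\rightrightarrows Y$ whose values are proper cones. We write $\mathcal K^c(y)=\mathcal K(y)^c$ and $\mathcal K^+(y)=\mathcal K(y)^+$. The following assumptions are in force only where they are stated. The first implies the second.

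**Assumption A1.** Every $\mathcal K(y)$ is convex and solid.

**Assumption A2.** Every $\mathcal K(y)$ is convex, and is closed or solid.

**Definition 2.1.** A map $F:X\rightrightarrows Y$ with nonempty values is said to be, at $x_0$,

(i) *lower continuous* (l.c.) if $d(a,F(x))\to0$ as $x\to x_0$ for every $a\in F(x_0)$;

(ii) *Wijsman upper continuous* (W-u.c.) if every closed ball $C$ with $\operatorname{gap}(C,F(x_0))>0$ is disjoint from $F(x)$ for all $x$ near $x_0$;

(iii) *slice upper continuous* (S-u.c.) if the same holds for every nonempty bounded convex set $C$.

A conic-valued map $F$ is

(iv) *cosmically H-u.c.* at $x_0$ if for each $\varepsilon>0$ one has $F(x)\cap\mathbb B\subset (F(x_0)\cap\mathbb B)+B(0,\varepsilon)$ for all $x$ near $x_0$. It is *cosmically H-l.c.* if this holds with $F(x)$ and $F(x_0)$ interchanged, and *cosmically H-continuous* if it has both properties.

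Notions (ii) and (iii) correspond to the upper halves of the Wijsman and slice topologies [11], and (iv) is taken from [8]. Notions (i) and (iii) are clearly unchanged under equivalent norms.

**Lemma 2.2.** *Let $F$ be conic-valued.*

*(i) $F$ is cosmically H-u.c. (resp. H-l.c.) at $x_0$ if and only if $\rho(F(x),F(x_0))\to0$ (resp. $\rho(F(x_0),F(x))\to0$) as $x\to x_0$. These properties are unchanged under equivalent norms.*

*(ii) At $x_0$, cosmically H-u.c. $\Rightarrow$ S-u.c. $\Rightarrow$ W-u.c., and cosmically H-l.c. $\Rightarrow$ l.c. If $\dim Y<\infty$, all these implications are equivalences.*

**Proof.** (i) Let $A'$ be conic, $a\in\mathbb B$ and $a'\in A'\setminus\mathbb B$. The point $a'/\|a'\|\in A'\cap\mathbb B$ lies at distance $\|a'\|-1\le\|a'-a\|$ from $a'$. Hence $d(a,A')\le d(a,A'\cap\mathbb B)\le2d(a,A')$, which gives the equivalences. By (2), a renorming changes $\rho$ by at most a fixed factor.

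(ii) If $C\subset R\mathbb B$ meets $F(x)$, then (2) gives $\operatorname{gap}(C,F(x_0))\le R\rho(F(x),F(x_0))$. This proves the first implication. The second is trivial, and the third follows from (2).

Let $\dim Y<\infty$. The compact set $\{z\in\mathbb B:d(z,F(x_0))\ge\varepsilon\}$ is covered by finitely many closed balls of radius $\varepsilon/2$ centred in it. If $F$ is W-u.c., then $F(x)$ misses these balls for $x$ near $x_0$, so $\rho(F(x),F(x_0))\le\varepsilon$. If $F$ is l.c., the $1$-Lipschitz functions $d(\cdot,F(x))$ tend to $0$ pointwise, hence uniformly, on the totally bounded set $F(x_0)\cap\mathbb B$. $\square$

The next formulas are known; see [5] for (i) and [14,15] for (ii) and (iii). We recall the arguments.

**Lemma 2.3.** *Let $K,L$ be proper convex cones, each closed or solid. Then*

*(i) $D(z,K)=D(z,\operatorname{cl}K)=\sup\{-u^*(z):u^*\in K^+\cap\mathbb S^*\}$, so $D(\cdot,K)$ is sublinear;*

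*(ii) $d(u^*,K^+)=\sup\{-u^*(k):k\in K\cap\mathbb B\}$ for all $u^*\in Y^*$;*

*(iii) $\rho(K,L)=\rho(L^+,K^+)$.*

**Proof.** (i) Since $\operatorname{int}\operatorname{cl}K=\operatorname{int}K$, we may assume that $K$ is closed. The minimum norm duality theorem gives

$$d(z,K)=\sup\{-u^*(z):u^*\in K^+\cap\mathbb B^*\},\tag{3}$$

which settles the case $z\notin K$. Let $z\in K$ and $r\geq0$. By the bipolar theorem, $z+r\mathbb B\subset K$ if and only if $u^*(z)\ge r$ for all $u^*\in K^+\cap\mathbb S^*$. This settles the remaining case.

(ii) Let $m$ be the supremum. Clearly $m\le d(u^*,K^+)$. Since $-u^*\le m\|\cdot\|$ on $K$, the sandwich theorem provides $v^*$ with $\|v^*\|\le m$ and $u^*+v^*\in K^+$.

(iii) By (3) and (ii), both sides equal $\sup\{-u^*(k):k\in K\cap\mathbb B,\ u^*\in L^+\cap\mathbb B^*\}$. $\square$

Finally, we use the Josefson-Nissenzweig theorem [16, Chapter XII]: *the dual of an infinite-dimensional Banach space contains a weak\* null sequence of norm-one functionals.* By passing to the completion, it holds for normed spaces too.

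## 3. Continuity of the function $g_b$

Let $F:X\rightrightarrows Y$ satisfy $\emptyset\neq F(x)\ne Y$ for all $x$, and put $g_b(x)=D(b,F(x))$. We abbreviate lower and upper semicontinuity of real functions by l.s.c. and u.s.c. The phrase "for every equivalent norm" means that $D$ is computed in that norm.

Our starting point is the classical hit-and-miss description of Wijsman convergence [11], applied to both $F$ and $F^c$.

**Theorem 3.1.** *(i) $g_b$ is l.s.c. at $x_0$ for all $b\in Y$ if and only if $F$ is W-u.c. and $F^c$ is l.c. at $x_0$.*

*(ii) $g_b$ is u.s.c. at $x_0$ for all $b\in Y$ if and only if $F$ is l.c. and $F^c$ is W-u.c. at $x_0$.*

**Proof.** Let $G$ be $F$ or $F^c$. We have $d(b,G(x))\le\|b-a\|+d(a,G(x))$ for $a\in G(x_0)$. So $G$ is l.c. at $x_0$ if and only if all the functions $d(b,G(\cdot))$ are u.s.c. there.

Next, $\operatorname{gap}(b+r\mathbb B,G(x))=\max\{d(b,G(x))-r,0\}$, and a set that misses $b+r\mathbb B$ is at distance at least $r$ from $b$. So $G$ is W-u.c. at $x_0$ if and only if all the functions $d(b,G(\cdot))$ are l.s.c. there.

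By (1), $g_b$ is l.s.c. exactly when $d(b,F(\cdot))$ is l.s.c. and $d(b,F^c(\cdot))$ is u.s.c. This proves (i). Part (ii) is (i) applied to $F^c$. $\square$

To pass to all equivalent norms, we must enclose a bounded convex set in a ball that avoids a given set. Beer's theorem [12] concerns the case where the given set is convex. We use homogeneity instead of convexity.

**Lemma 3.2.** *Let $A$ be conic, and let $C$ be a nonempty bounded convex set with $\operatorname{gap}(C,A)>0$. Then some closed ball of some equivalent norm contains $C$ and has a positive gap from $A$.*

**Proof.** Let $\gamma=\operatorname{gap}(C,A)$ and $C\subset R\mathbb B$. The set

$$P=\bigcup_{t>0}t\,(C+B(0,\gamma))$$

is convex, and it is disjoint from $A$ because $A$ is conic. Fix $c\in C$, and put $t=(R+\gamma)/\gamma$ and $z=tc/2$. For $a\in C$ and $\|u\|<\gamma$,

$$2z-a+u=t\Big(c+\frac{u-a}{t}\Big)\in P .$$

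So $P$ contains both $C+B(0,\gamma)$ and $(2z-C)+B(0,\gamma)$. Define

$$E=\operatorname{co}\big((C-z)\cup(z-C)\big),\qquad U=E+B(0,\gamma).$$

By convexity, $z+U\subset P$. The set $U$ is open, bounded, convex and symmetric, so it is the open unit ball of an equivalent norm $|\cdot|$. Since $P\cap A=\emptyset$, we have $|a-z|\ge1$ for all $a\in A$.

Choose $M>0$ with $E\subset M\mathbb B$, and let $r=(1+\gamma/(2M))^{-1}<1$. Then $r^{-1}E\subset U$. Hence the closed $|\cdot|$-ball with centre $z$ and radius $r$ contains $C$. Its gap from $A$ in this norm is at least $1-r$. $\square$

**Theorem 3.3.** *Let $F$ be conic-valued.*

*(i) $g_b$ is l.s.c. at $x_0$ for all $b$ and every equivalent norm if and only if $F$ is S-u.c. and $F^c$ is l.c. at $x_0$.*

*(ii) $g_b$ is u.s.c. at $x_0$ for all $b$ and every equivalent norm if and only if $F$ is l.c. and $F^c$ is S-u.c. at $x_0$.*

**Proof.** Balls of equivalent norms are bounded and convex. Together with Lemma 3.2, this shows that a conic-valued map is S-u.c. if and only if it is W-u.c. for every equivalent norm. Apply this to $F$ and $F^c$, and use Theorem 3.1. $\square$

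The conic structure cannot be dropped, even for convex values.

**Example 3.4.** In $Y=\ell_2$, with unit vectors $e_n$, let

$$C=\{a\in\mathbb B:a_i\ge-1/8\text{ for all }i\},\qquad C_n=\{a\in C:a_n\le1/2\}.$$

Define $F:\mathbb R\rightrightarrows Y$ by $F(1/n)=C_n$ and $F(x)=C$ otherwise. At $0$, the map $F$ is l.c. Since $F(x)\subset F(0)$, it is also S-u.c., and $F^c$ is l.c.

Suppose that a ball of an equivalent norm, with centre $z$, lies in $C$. By symmetry, its points satisfy $a_n\le2z_n+1/8$, so the ball lies in $C_n$ for large $n$. By Theorem 3.1, every $g_b$ is continuous at $0$ for every equivalent norm. However, $F^c$ is not S-u.c. at $0$: the set $\frac34C$ has a positive gap from $C^c$ and contains $\frac34e_n\notin C_n$.

We turn to estimates that are uniform in $b$. For conic sets $A,A'$ define

$$\lambda(A,A')=\sup_{z\in\mathbb B}\,[D(z,A')-D(z,A)]\ge0 .$$

This quantity satisfies the triangle inequality, and $D(z,A')-D(z,A)\le\lambda(A,A')\|z\|$ for all $z$.

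**Proposition 3.5.** *Let $A,A'$ be conic and $\sigma=\max\{\rho(A,A'),\rho(A'^c,A^c)\}$. Then $\sigma\le\lambda(A,A')\le2\sigma$.*

**Proof.** If $a_n\in A$ and $\|z-a_n\|\to d(z,A)\le\|z\|$, then $\limsup\|a_n\|\le2\|z\|$. By (2) we obtain the standard bound

$$d(z,A')\le d(z,A)+2\rho(A,A')\|z\|.\tag{4}$$

Let $z\in\mathbb B$ and $\Delta=D(z,A')-D(z,A)$. There are four cases.

- If $z\notin A\cup A'$, then $\Delta\le2\sigma$ by (4).
- If $z\in A\cap A'$, then $\Delta=d(z,A^c)-d(z,A'^c)\le2\sigma$, by (4) applied to $A'^c$ and $A^c$.
- If $z\in A\setminus A'$, then $\Delta=d(z,A')+d(z,A^c)\le2\sigma$.
- If $z\in A'\setminus A$, then $\Delta\le0$.

This proves the upper bound. In the suprema defining $\rho(A,A')$ and $\rho(A'^c,A^c)$, only points $z\in A\setminus A'$ give nonzero terms. For such points, $\Delta$ dominates both $d(z,A')$ and $d(z,A^c)$. This proves the lower bound. $\square$

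The factor $2$ is optimal in every space: opposite closed half-spaces give $\lambda=2$ and $\sigma=1$.

## 4. Continuity of the function $g_b^{\mathcal K}$

Let $\mathcal K$ be an ordering map, $y_0\in Y$ and $g_b^{\mathcal K}(y)=D(b,y+\mathcal K(y))$. The following lemma will be used from now on without further mention.

**Lemma 4.1.** *For any equivalent norm, $g_b^{\mathcal K}$ is l.s.c. (resp. u.s.c.) at $y_0$ if and only if $y\mapsto D(b-y_0,\mathcal K(y))$ is so.*

**Proof.** We have $g_b^{\mathcal K}(y)=D(b-y,\mathcal K(y))$, and therefore

$$|g_b^{\mathcal K}(y)-D(b-y_0,\mathcal K(y))|\le\|y-y_0\|.\qquad\square\tag{5}$$

Let $\theta(y)$ be the largest of the four numbers $\rho(G(y),G(y_0))$ and $\rho(G(y_0),G(y))$, where $G\in\{\mathcal K,\mathcal K^c\}$. We are ready for the main theorem.

**Theorem 4.2.** *Let $\mathcal K$ be an ordering map on a real normed space $Y$, and let $y_0\in Y$.*

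*(i) $g_b^{\mathcal K}$ is continuous at $y_0$ for all $b$ if and only if $\mathcal K$ and $\mathcal K^c$ are l.c. and W-u.c. at $y_0$.*

*(ii) $g_b^{\mathcal K}$ is continuous at $y_0$ for all $b$ and every equivalent norm if and only if $\mathcal K$ and $\mathcal K^c$ are l.c. and S-u.c. at $y_0$.*

*(iii) The family $\{g_b^{\mathcal K}:b\in M\}$ is equicontinuous at $y_0$ for every bounded $M\subset Y$ if and only if $\mathcal K$ and $\mathcal K^c$ are cosmically H-continuous at $y_0$.*

*Moreover, for all $b,y\in Y$,*

$$|g_b^{\mathcal K}(y)-g_b^{\mathcal K}(y_0)|\le\|y-y_0\|+2\|b-y_0\|\,\theta(y).\tag{6}$$

**Proof.** Parts (i) and (ii) follow from Lemma 4.1 and Theorems 3.1 and 3.3. Applying Proposition 3.5 in both directions gives

$$\theta(y)\le\sup_{z\in\mathbb B}|D(z,\mathcal K(y))-D(z,\mathcal K(y_0))|\le2\theta(y).$$

Together with (5), this yields (6) and

$$\theta(y)\le\|y-y_0\|+\sup_{b\in y_0+\mathbb B}|g_b^{\mathcal K}(y)-g_b^{\mathcal K}(y_0)|.$$

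So the equicontinuity in (iii) is equivalent to $\theta(y)\to0$ as $y\to y_0$. Now use Lemma 2.2(i). $\square$

**Remark 1.** Each part of Theorem 4.2 contains [8, Theorem 4.8]. Parts (i) and (ii) weaken its hypothesis, by Lemma 2.2(ii), and part (iii) strengthens its conclusion. If $\dim Y<\infty$, the three conditions coincide, so the converse of [8, Theorem 4.8] holds in that case.

The next example satisfies the condition in (i) everywhere and the hypothesis of [8] nowhere.

**Example 4.3.** Let $H$ be the complex space $\ell_2$, regarded as a real Hilbert space, and let $Y=\mathbb R\times H$ with the Hilbert norm. Consider the closed, convex, pointed, solid cone and the isometries

$$K=\{(t,x):t\ge\|x\|+\|\operatorname{Re}x\|\},\qquad R_s(t,x)=\big(t,(e^{ins}x_n)_n\big).$$

Put $\mathcal K(t,x)=R_tK$. Then $D(z,\mathcal K(t,x))=D(R_{-t}z,K)$ is continuous in $(t,x)$, so every $g_b^{\mathcal K}$ is continuous on $Y$.

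For $s=\pi/(2n)$, the point $(1,ie_n)\in K$ is sent by $R_{-s}$ to $(1,e_n)$. The function $\|x\|+\|\operatorname{Re}x\|-t$ is $3$-Lipschitz, is nonpositive on $K$, and equals $1$ at $(1,e_n)$. Hence $\rho(R_tK,R_{t+s}K)\ge1/(3\sqrt2)$ for all $t$ and $n$. Thus $\mathcal K$ is not cosmically H-l.c. at any point.

## 5. Continuity of $g_b^{\mathcal K}$ for convex ordering cones

We first eliminate the complement.

**Proposition 5.1.** *Let $K,L$ be proper convex cones, each closed or solid. Then*

$$\rho(K,L)\le\lambda(K,L)\le2\rho(K,L)\quad\text{and}\quad\rho(L^c,K^c)\le2\rho(K,L).$$

**Proof.** By Proposition 3.5, it suffices to prove $\lambda(K,L)\le2\rho(K,L)$. Let $\varepsilon>\rho(K,L)$ and $u^*\in L^+\cap\mathbb S^*$. By Lemma 2.3(iii), there is $v^*\in K^+$ with $\|u^*-v^*\|<\varepsilon$. We may take $v^*\ne0$, since $K^+\neq\{0\}$. Then $\big\|u^*-v^*/\|v^*\|\big\|<2\varepsilon$.

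By Lemma 2.3(i), $-u^*(z)\le D(z,K)+2\varepsilon$ for $z\in\mathbb B$. Taking the supremum over $u^*$ gives $D(z,L)\le D(z,K)+2\varepsilon$. $\square$

**Corollary 5.2.** *Let Assumption A2 hold.*

*(i) If $\mathcal K$ is cosmically H-continuous at $y_0$, then so is $\mathcal K^c$.*

*(ii) $g_b^{\mathcal K}$ is l.s.c. at $y_0$ for all $b$ if and only if $\mathcal K$ is W-u.c. at $y_0$.*

**Proof.** Part (i) follows from Proposition 5.1. For (ii), by Theorem 3.1(i) we need only check that $\mathcal K^c$ is l.c. when $\mathcal K$ is W-u.c. Each $z\notin\operatorname{cl}\mathcal K(y_0)$ belongs to $\mathcal K^c(y)$ for $y$ near $y_0$. These points are dense in $\mathcal K^c(y_0)$, because $\operatorname{int}\operatorname{cl}\mathcal K(y_0)=\operatorname{int}\mathcal K(y_0)$. $\square$

The next lemma shows that a single value of a suitable oriented distance controls $\rho(K,\cdot)$. The norm is a truncated version of the classical order unit norm. For the relation between renormings and Gerstewitz's function, see [5].

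**Lemma 5.3.** *Let $K$ be a proper solid convex cone and $e\in\operatorname{int}K$. There are an equivalent norm, with oriented distance $D_e$, and a constant $M$ such that $D_e(e,K)=-1$ and*

$$\rho(K,L)\le M\max\{D_e(e,L)+1,\,0\}\quad\text{for every proper cone }L.$$

*Here $\rho$ refers to the original norm.*

**Proof.** Choose $s>0$ with $e+s\mathbb B\subset K$. Put $R=\|e\|+s$, $M=R/s$ and

$$U=(\operatorname{cl}K-e)\cap(e-\operatorname{cl}K)\cap R\mathbb B .$$

This set is closed, bounded, convex and symmetric, and it contains $s\mathbb B$. So it is the unit ball of an equivalent norm.

If $k\in K\cap s\mathbb B$, then $2e-k\in K$ and $\|k-e\|\le R$, so $k-e\in U$. The inclusion $e+U\subset\operatorname{cl}K$ gives $D_e(e,K)\le-1$. Equality holds because $-e\in U$ and $0\notin\operatorname{int}K$.

Let $\varepsilon>\max\{D_e(e,L)+1,0\}$. If $\varepsilon\geq1$, then $\rho(K,L)\le1\le M\varepsilon$. If $\varepsilon<1$, then $e+(1-\varepsilon)U\subset L$. For $k\in K\cap s\mathbb B$, the point $e+(1-\varepsilon)(k-e)$ thus belongs to $L$ and lies within $\varepsilon R$ of $k$. Again $\rho(K,L)\le M\varepsilon$. $\square$

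**Theorem 5.4.** *Let Assumption A2 hold and let $K=\mathcal K(y_0)$.*

*(i) $g_b^{\mathcal K}$ is l.s.c. at $y_0$ for all $b$ and every equivalent norm if and only if $\mathcal K^+$ is l.c. at $y_0$.*

*(ii) If $K$ is not solid, then, in any equivalent norm, $g_b^{\mathcal K}$ is u.s.c. at $y_0$ for all $b$ if and only if $\mathcal K$ is l.c. at $y_0$.*

*(iii) If $e\in\operatorname{int}K$, the following are equivalent:*

- *(a) $g_b^{\mathcal K}$ is u.s.c. at $y_0$ for all $b$ and every equivalent norm;*
- *(b) $g_{y_0+e}^{\mathcal K}$ is u.s.c. at $y_0$ for the norm of Lemma 5.3;*
- *(c) $\mathcal K$ is cosmically H-l.c. at $y_0$.*

*In particular, under Assumption A1, $g_b^{\mathcal K}$ is continuous at $y_0$ for all $b$ and every equivalent norm if and only if $\mathcal K$ is cosmically H-l.c. and $\mathcal K^+$ is l.c. at $y_0$.*

**Proof.** (i) Let $\mathcal K^+$ be l.c. at $y_0$, and work in an arbitrary equivalent norm. Given $u^*\in K^+\cap\mathbb S^*$ and $y_n\to y_0$, choose $u_n^*\in\mathcal K^+(y_n)$ with $u_n^*\to u^*$. By Lemma 2.3(i),

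$$\liminf_n D(z,\mathcal K(y_n))\ge\lim_n\frac{-u_n^*(z)}{\|u_n^*\|}=-u^*(z).$$

Taking the supremum over $u^*$ gives lower semicontinuity.

Conversely, lower semicontinuity for all $b$ and all equivalent norms makes $\mathcal K$ S-u.c., by Theorem 3.3(i). Let $u^*\in K^+$ and $\varepsilon>0$. The bounded convex set $C=\{z\in\mathbb B:u^*(z)\le-\varepsilon\}$ is empty or has a positive gap from $K$. So $\mathcal K(y)\cap C=\emptyset$ for $y$ near $y_0$. Lemma 2.3(ii) then gives $d(u^*,\mathcal K^+(y))\le\varepsilon$.

(ii) The set $K^c$ is dense, so $\mathcal K^c$ is vacuously W-u.c. at $y_0$. Apply Theorem 3.1(ii).

(iii) The implication (a)$\Rightarrow$(b) is trivial. If (b) holds, then $\limsup_{y\to y_0}D_e(e,\mathcal K(y))\le-1$, and Lemma 5.3 gives (c). If (c) holds, it holds in every equivalent norm. Proposition 5.1 then gives $\lambda(K,\mathcal K(y))\to0$ in each of them, which implies (a). $\square$

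**Remark 2.** Parts (i) and (ii) are close to Beer's results on slice convergence and polarity [11,12]. Part (iii) has no analogue for the ordinary distance, whose upper semicontinuity requires only lower continuity of $\mathcal K$, in any norm. It also shows that, for the map in Example 4.3 and any given point, some equivalent norm destroys continuity at that point.

**Example 5.5.** Let $Y=\mathbb R\times\ell_2$ with the Hilbert norm. Let $A(y)$ be the diagonal operator on $\ell_2$ with entries $1+\min\{1,n\|y\|\}$, and put

$$\mathcal K(y)=\{(t,x):t\ge\|A(y)^{-1}x\|\},\qquad\text{so that}\qquad\mathcal K^+(y)=\{(t,x):t\ge\|A(y)x\|\}.$$

Since $y\mapsto A(y)x$ is continuous for each $x$, the map $\mathcal K^+$ is l.c. everywhere. The map $\mathcal K$ is cosmically H-l.c. at $0$, because $\mathcal K(0)\subset\mathcal K(y)$. It is so at the other points too, because $A(\cdot)^{-1}$ is continuous there in operator norm.

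By Theorem 5.4, all the functions $g_b^{\mathcal K}$ are continuous on $Y$ for every equivalent norm. But if $y\ne0$, then $\mathcal K(y)$ contains $(1,2e_n)$ for large $n$, and this point is at distance $1/\sqrt2$ from $\mathcal K(0)$. So [8, Theorem 4.8] does not apply at $0$.

Exceptional points of this kind are topologically rare. The following converse of [8, Theorem 4.8] uses a category argument in the manner of Fort [17].

**Corollary 5.6.** *Let $Y$ be a Banach space and let Assumption A1 hold. Suppose that $g_b^{\mathcal K}$ is u.s.c. on $Y$ for all $b$ and every equivalent norm. Then $\mathcal K$ and $\mathcal K^c$ are cosmically H-continuous at each point of a dense $G_\delta$ subset of $Y$.*

**Proof.** Write $\ell(y,y')=\lambda(\mathcal K(y),\mathcal K(y'))$. By Theorem 5.4(iii) and Proposition 5.1, for each fixed $y$ we have $\ell(y,y')\to0$ as $y'\to y$. Fix $\varepsilon>0$. The sets

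$$E_m=\{y:\ell(y,y')\le\varepsilon\text{ whenever }\|y'-y\|<1/m\},\qquad m\in\mathbb N,$$

cover $Y$. By Baire's theorem, every nonempty open set contains, for some $m$, an open ball $V$ of diameter less than $1/m$ in which $E_m$ is dense.

Given $y,y'\in V$, choose $p\in E_m\cap V$ so close to $y$ that $\ell(y,p)\le\varepsilon$. Then $\ell(y,y')\le\ell(y,p)+\ell(p,y')\le2\varepsilon$.

Let $G_\varepsilon$ be the union of all open sets $V$ such that $\ell\le2\varepsilon$ on $V\times V$. We have shown that $G_\varepsilon$ is open and dense. If $y_0\in\bigcap_nG_{1/n}$, both $\ell(y_0,y)$ and $\ell(y,y_0)$ tend to $0$ as $y\to y_0$. Proposition 3.5 and Lemma 2.2(i) finish the proof. $\square$

By Example 4.3, a single prescribed norm is not enough in Corollary 5.6.

We now return to the given norm. Given proper cones $K,K_1,K_2,\dots$, the *associated map* takes the value $K_n$ on the sphere $\|y-y_0\|=1/n$ and the value $K$ elsewhere. Its continuity properties at $y_0$ are the corresponding convergence properties of $(K_n)$ to $K$.

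**Lemma 5.7.** *Let $\dim Y=\infty$, let $K$ be a closed proper solid convex cone, and let $v^*\in K^+$ with $0<\|v^*\|<1$. There are closed solid convex cones $K_n\subset K$ such that*

*(i) $d(z,K_n)\to d(z,K)$ for all $z$, and $D(z,K_n)\to D(z,K)$ for $z\notin\operatorname{int}K$;*

*(ii) $D(z,K_n)\to\max\{D(z,K),-v^*(z)\}$ for $z\in\operatorname{int}K$;*

*(iii) $\rho(K,K_n)\not\to0$ if $K^+$ spans a finite-dimensional subspace.*

**Proof.** Take a weak* null sequence $(z_n^*)\subset\mathbb S^*$. Choose $t_n\in(0,2)$ so that $v_n^*=v^*+t_nz_n^*$ has norm one. Then $v_n^*\to v^*$ weak*. Put $K_n=\{z\in K:v_n^*(z)\ge0\}$.

If $z\in\operatorname{int}K$, then $v^*(z)>0$. So for large $n$ we have $z\in\operatorname{int}K_n$ and

$$d(z,K_n^c)=\min\{d(z,K^c),v_n^*(z)\}.$$

This proves (ii). It also shows that all the $K_n$ are solid once finitely many terms are discarded. Part (i) follows because $K_n\subset K$ and $\operatorname{int}K$ is dense in $K$.

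Finally, $\rho(K,K_n)\ge d(v_n^*,K^+)$ by Lemma 2.3(iii). If this tended to $0$ with $K^+$ finite-dimensional, a subsequence of $(v_n^*)$ would converge in norm. Its limit would be $v^*$, which is impossible since $\|v^*\|<1$. $\square$

The next theorem determines when, in the given norm, it is enough to test a single function.

**Theorem 5.8.** *Let $K$ be a closed proper solid convex cone and let $D(e,K)=-1$. The following are equivalent.*

*(i) For every ordering map satisfying Assumption A1 and $\mathcal K(y_0)=K$: if $\mathcal K$ is l.c. and $g_{y_0+e}^{\mathcal K}$ is u.s.c. at $y_0$, then $g_b^{\mathcal K}$ is u.s.c. at $y_0$ for all $b$.*

*(ii) Either $\dim Y<\infty$, or $\{z:z+\mathbb B\subset K\}=e+K$.*

**Proof.** (ii)$\Rightarrow$(i). In finite dimension, use Lemma 2.2(ii) and Theorem 5.4(iii). Now assume the set equality. If $z\notin\operatorname{int}K$, lower continuity gives

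$$\limsup_{y\to y_0}D(z,\mathcal K(y))\le\limsup_{y\to y_0}d(z,\mathcal K(y))\le d(z,K)=D(z,K).$$

If $D(z,K)=-r<0$, then $z/r+\mathbb B\subset K$, so $z=re+k$ with $k\in K$. By sublinearity,

$$D(z,\mathcal K(y))\le rD(e,\mathcal K(y))+d(k,\mathcal K(y)),$$

and the upper limit of the right-hand side is at most $-r$.

(i)$\Rightarrow$(ii). Suppose that (ii) fails. The inclusion $e+K\subset\{z:z+\mathbb B\subset K\}$ always holds. So there is $z$ with $z+\mathbb B\subset K$ and $z-e\notin K$. By separation, some $v^*\in K^+$ satisfies $v^*(z)<v^*(e)$. Since $e\in\operatorname{int}K$, we may normalize it so that $v^*(e)=1$. Then $0<\|v^*\|\le v^*(z)<1$.

The cones of Lemma 5.7 satisfy

$$D(e,K_n)\to-1,\qquad D(z,K_n)\to-v^*(z)>-1\ge D(z,K).$$

Their associated map is l.c. at $y_0$ and violates (i). $\square$

The set equality in (ii) holds for the nonnegative cone of $C[0,1]$ with $e=1$. It also holds for the Lorentz cone $\{t\ge\|x\|\}$ of $\mathbb R\times\ell_2$ with $e=(\sqrt2,0)$. Suppose that A1 holds and $\mathcal K(y_0)$ is such a cone. By Theorems 3.1 and 5.8 and Corollary 5.2(ii), all the $g_b^{\mathcal K}$ are continuous at $y_0$ exactly when $\mathcal K$ is l.c. and W-u.c. and $g_{y_0+e}^{\mathcal K}$ is u.s.c. at $y_0$.

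To conclude the section, we compare the following conditions at $y_0$:

- (C1) $\mathcal K$ and $\mathcal K^c$ are cosmically H-continuous;
- (C2) every $g_b^{\mathcal K}$ is continuous for every equivalent norm;
- (C3) every $g_b^{\mathcal K}$ is continuous for the given norm;
- (C4) $\mathcal K$ is l.c. and W-u.c.

**Theorem 5.9.** *For every ordering map, (C1)$\Rightarrow$(C2)$\Rightarrow$(C3)$\Rightarrow$(C4). If $\dim Y<\infty$ and Assumption A2 holds, the four conditions are equivalent. If $\dim Y=\infty$, the converse of each implication fails for some closed-valued ordering map satisfying Assumption A1.*

**Proof.** The implications follow from Theorem 4.2 and Lemma 2.2(ii). The finite-dimensional assertion follows from Lemma 2.2(ii) and Corollary 5.2(i). Let $\dim Y=\infty$ and fix $u^*\in\mathbb S^*$. Each counterexample below is an associated map.

*(C4) does not imply (C3).* Apply Lemma 5.7 to $K=\{u^*\ge0\}$ and $v^*=u^*/2$. Part (i) of the lemma gives (C4). For $z\in\operatorname{int}K$, part (ii) gives $D(z,K_n)\to-u^*(z)/2\ne D(z,K)$.

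*(C3) does not imply (C2).* Choose $\bar u^*\in\mathbb S^*$ linearly independent of $u^*$ and so close to $-u^*$ that $\|u^*+\bar u^*\|<2$. Apply Lemma 5.7 to

$$K=\{u^*\ge0,\ \bar u^*\ge0\},\qquad v^*=(u^*+\bar u^*)/2 .$$

On $\operatorname{int}K$ we have $D(z,K)=-\min\{u^*(z),\bar u^*(z)\}\ge-v^*(z)$, so (C3) holds. By Lemma 5.7(iii), the map is not cosmically H-l.c. at $y_0$. Hence (C2) fails by Theorem 5.4.

*(C2) does not imply (C1).* Let $(z_j^*)\subset\mathbb S^*$ be weak* null, and put

$$K=\{z:4u^*(z)\ge\sup_j|z_j^*(z)|\},\qquad K_n=\{z:4u^*(z)\ge\max_{j\le n}|z_j^*(z)|\}.$$

These cones are closed, convex and proper. They are solid, since they contain the nonempty open set $\{z:4u^*(z)>\|z\|\}$. As $K\subset K_n$, the associated map is cosmically H-l.c. at $y_0$.

Consider

$$Q=\Big\{u^*+\tfrac14\sum_j\alpha_jz_j^*:\sum_j|\alpha_j|\le1\Big\}.$$

This convex set does not contain $0$. It is weak* compact, being a translate of the image of a ball of $\ell_1$ under the adjoint of the operator $Y\ni z\mapsto(z_j^*(z))_j\in c_0$. Hence $\mathbb R_+Q$ is weak* closed, and the bipolar theorem gives $K^+=\mathbb R_+Q$.

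Truncating the series at $j=n$ produces an element of $K_n^+$. So $\mathcal K^+$ is l.c. at $y_0$, and (C2) holds by Theorem 5.4.

Each $K_n^+$ lies in $\operatorname{span}\{u^*,z_1^*,\dots,z_n^*\}$. If $\rho(K_n,K)=\rho(K^+,K_n^+)$ tended to $0$, the bounded set $Q$ would be uniformly approximable by finite-dimensional subspaces, hence totally bounded. Then $(z_j^*)$ would have a norm convergent subsequence, which is impossible. So (C1) fails. $\square$

**Remark 3.** In a Hilbert space, Wijsman convergence of closed convex sets survives every equivalent renorming [13]. Theorem 5.9 shows that, for the oriented distance, no infinite-dimensional normed space has this property.

## 6. Convergence of the sets of weak minimal solutions

Let Assumption A1 hold. For $f:X\to Y$ and $\emptyset\ne S\subset X$, the set of weak minimal solutions is (see [2] and [8, Lemma 2.6])

$$W(f,S)=\{x_0\in S:f(x_0)\notin f(x)+\operatorname{int}\mathcal K(f(x))\text{ for all }x\in S\}.$$

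For a sequence of sets, $\operatorname{Li}S_n$ consists of the limits of sequences $x_n\in S_n$, and $\operatorname{Ls}S_n$ consists of their cluster points. We write $S_n\xrightarrow{K}S$ if $\operatorname{Ls}S_n\subset S\subset\operatorname{Li}S_n$.

In [8, Theorem 5.2], statement (i) below is derived from the cosmic H-continuity of $\mathcal K$ and $\mathcal K^c$. We give the exact condition. The step (iii)$\Rightarrow$(ii) is an interior-point argument of a kind familiar from intersections of lower continuous maps, cf. [18].

**Theorem 6.1.** *Under Assumption A1, the following are equivalent.*

*(i) $\operatorname{Ls}W(f,S_n)\subset W(f,S)$ for every normed space $X$, every continuous $f:X\to Y$ and all nonempty sets with $S_n\xrightarrow{K}S$.*

*(ii) The set $\Gamma=\{(y,z):z\in\operatorname{int}\mathcal K(y)\}$ is open in $Y\times Y$.*

*(iii) $\mathcal K$ is l.c. on $Y$, and each point of $Y$ has a neighbourhood $V$ such that $\bigcap_{y\in V}\mathcal K(y)$ is solid.*

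**Proof.** (ii)$\Rightarrow$(i). Let $x_k\in W(f,S_{n_k})$ and $x_k\to x_0$. Then $x_0\in S$. If $x_0\notin W(f,S)$, some $x\in S$ satisfies $(f(x),f(x_0)-f(x))\in\Gamma$. Choose $x_k'\in S_{n_k}$ with $x_k'\to x$. For large $k$ we get $(f(x_k'),f(x_k)-f(x_k'))\in\Gamma$, a contradiction.

(i)$\Rightarrow$(ii). Suppose that $(y_n,z_n)\notin\Gamma$ and $(y_n,z_n)\to(y,z)\in\Gamma$. Take $X=Y$, $f=\mathrm{id}$, $S_n=\{y_n,y_n+z_n\}$ and $S=\{y,y+z\}$. Then $S_n\xrightarrow{K}S$ and $y_n+z_n\in W(f,S_n)$, but $y+z\notin W(f,S)$.

(ii)$\Rightarrow$(iii). For each $z\in\operatorname{int}\mathcal K(y_0)$, some ball about $z$ lies in $\mathcal K(y)$ for all $y$ near $y_0$. Since such points $z$ are dense in $\mathcal K(y_0)$, both assertions follow.

(iii)$\Rightarrow$(ii). Let $z\in\operatorname{int}\mathcal K(y_0)$, and let $B(c,r)\subset\mathcal K(y)$ for all $y$ near $y_0$. Choose $t>0$ with $k=z-tc\in\mathcal K(y_0)$. For $y$ near $y_0$ there is $k_y\in\mathcal K(y)$ with $\|k_y-k\|<tr/2$. Then

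$$B(z,tr/2)\subset k_y+tB(c,r)\subset\mathcal K(y).$$

So $(y_0,z)$ is an interior point of $\Gamma$. $\square$

**Corollary 6.2.** *Under Assumption A1, statement (i) of Theorem 6.1 holds if every $g_b^{\mathcal K}$ is u.s.c. on $Y$. In particular, it holds if $\mathcal K$ is cosmically H-l.c. on $Y$. If $\dim Y<\infty$, it holds if and only if $\mathcal K$ is l.c. on $Y$.*

**Proof.** If every $g_b^{\mathcal K}$ is u.s.c., then $D(z,\mathcal K(y))$ is u.s.c. in $y$ and $1$-Lipschitz in $z$. It is therefore jointly u.s.c., and $\Gamma$ is the set where it is negative. The other assertions follow from Theorem 5.4(iii), Lemma 2.2(ii) and Theorem 6.1. $\square$

**Example 6.3.** Let $\dim Y=\infty$, and consider the map used in Theorem 5.9 to show that (C4) does not imply (C3). It satisfies Theorem 6.1(iii) at $y_0$, by Lemma 5.7(i) and (ii). It also does so at any $y\ne y_0$, because $\mathcal K(y)\subset\mathcal K(y')$ for $y'$ near $y$. Hence the weak minimal solutions are stable in the sense of Theorem 6.1(i), although $g_b^{\mathcal K}$ is not u.s.c. at $y_0$ for any $b\in y_0+\operatorname{int}K$.

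## 7. Conclusions

For arbitrary proper cones, the sufficient condition of [8] has been replaced by characterizations of continuity in the given norm, of continuity in all equivalent norms, and of equicontinuity. The three properties coincide exactly in finite-dimensional spaces.

For solid convex cones, continuity in all equivalent norms amounts to cosmic Hausdorff lower continuity of the cones together with lower continuity of their duals. For the same cones, upper convergence of weak minimal solutions under all admissible perturbations amounts to lower continuity together with a locally common interior ball.

We have not studied the lower part of the Painlevé-Kuratowski convergence, or extensions of the oriented distance to set optimization.
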